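# Identifying the Joint Law of a Finite Element Random Shear Modulus from One Mean Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the expected displacement of an elastic body reveals about a random shear modulus. The modulus is a known Lipschitz function plus a random continuous, piecewise multilinear field supported on a rectangular grid strictly inside the body. The other Lamé coefficient $\lambda$ is a known constant. The body carries no volume force and is deformed by one boundary traction, independent of the modulus. In the plane, we prove that the mean displacement on any open set outside the grid determines the joint law of all nodal values, for every $\lambda\in(0,\infty]$. The law may be any compactly supported measure that keeps the modulus positive, and the traction need not be known. In three dimensions the same holds for finite $\lambda$ under a nonresonance condition, which any two given laws satisfy for all but countably many $\lambda$. In the plane we also obtain a stable convex reconstruction, and Hölder stability of the mean and covariance within finite chaos expansions, both uniformly in the incompressible limit.

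*Keywords:* Stochastic inverse problems, mixed variational problems, elasticity imaging, aggregate data, corner singularities.

*2020 Mathematics Subject Classification:* 35R30, 35R60, 74B05, 74G75.

## 1. Introduction

Tissue stiffness varies across a population, which makes it natural to model the shear modulus $\mu$ in elasticity imaging as a random field. Gong, Khan, Sama, and Zălinescu [12] estimate the mean and variance of such a field in the mixed formulation of nearly incompressible elasticity. They expand $\mu$ in a finite element basis. Their data are the displacement and the pressure as functions of position and of a random vector with known density. In their conclusions they single out the estimation of this density as a main obstacle to using real measurements.

We ask what can be recovered when none of this stochastic information is available. *Suppose that the displacements of all specimens have been averaged, and only the average is kept. What does it determine about the random modulus?*

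One might expect to obtain only an effective modulus. For an incompressible body with spatially constant $\mu$, for example, the mean displacement under a given traction depends only on $\mathbb E[1/\mu]$. We show that for bilinear finite element fields supported inside a plane body, the average determines the whole probability law. It suffices to observe it on an arbitrarily small patch away from the random region. We also prove a three-dimensional version under a nonresonance condition.

### 1.1. Literature review

The variational methods of Borggaard and van Wyk [8], Jadamba et al. [13], and Gong et al. [12] use a parametrized random state as data. Banks et al. [1] treat the estimation of probability measures from aggregate data for random PDEs. Barth et al. [2] detect the support of a random conductivity inclusion from the mean Neumann-to-Dirichlet map.

The closest work on identifiability is that of Cârstea [10]. For the Schrödinger equation, he proves that the averaged interior Green's operator determines the pointwise mean and variance of the potential. In a finite-dimensional model with algebraically nondegenerate profiles, it determines the law. He also shows that, for general random coefficients, no fixed number of moments of the Dirichlet-to-Neumann map determines even the mean coefficient.

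Our method is related to corner scattering, initiated by Blåsten, Päivärinta, and Sylvester [6]. Cakoni and Xiao [9] treat contrasts in the principal part of a scalar operator, where certain incident fields have to be excluded at rational angles. Elastic corners are studied in [15, 19]. Blåsten and Liu [5] recover a deterministic piecewise constant refractive index from one far-field pattern, provided the total field does not vanish at the vertices. We borrow their idea of passing through a grid one corner at a time. See [3] for deterministic piecewise polynomial conductivities.

### 1.2. Main contributions

In the setting of Section 2, we establish the following.

(i) In the plane, one mean displacement determines the joint law of any number of nodal values, for every $\lambda\in(0,\infty]$. In three dimensions this holds under the nonresonance condition (NR) (see Theorem 5.3). The nodal values need not be independent.

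(ii) An average of solutions with different values of one nodal parameter cannot be strain-free outside a corner of the corresponding basis function, unless almost every solution is rigid to infinite order there (see Theorem 5.1). Nonresonance is again needed in three dimensions. The underlying algebraic fact is false for the diffusion equation (see Remark 4.4).

(iii) In the plane, least squares over probability measures on a compact set is a stable convex method with no penalty term. Within finite chaos expansions, the mean and covariance of $\mu$ depend Hölder continuously on the data. Both statements are uniform as $\lambda\to\infty$ (see Theorems 6.1 and 6.2).

### 1.3. Comparison with recent results

The recovery of a finite-dimensional law in [10] uses the symbol of the averaged Green's operator. It therefore requires infinitely many sources, and observations where the coefficient is random. We use one boundary load and exterior observations, and the profiles are the standard overlapping basis functions.

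Deterministic single-measurement results compare two solutions, whereas we must exclude cancellation among a continuum of them. Applied to two Dirac masses, our theorem also gives deterministic uniqueness, with no nonvanishing condition at the vertices.

Compared with [12], we use much less data and recover the law instead of prescribing the density of the noise. However, we exclude volume forces and randomness on the boundary of the grid, both of which occur in the computations of [12].

## 2. The mixed problem with a random shear modulus

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $\Gamma_1\subset\partial D$ be closed with nonempty relative interior, and let $\Gamma_2=\partial D\setminus\Gamma_1$ be nonempty. Fix $\lambda\in(0,\infty]$, and put $\eta=1/\lambda$ and $V=\{v\in H^1(D)^d: v|_{\Gamma_1}=0\}$. Given a traction $h\in L^2(\Gamma_2)^d$, we seek $(u,p)\in V\times L^2(D)$ such that

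$$\int_D 2\mu\,\epsilon(u):\epsilon(v)+\int_D p\operatorname{div}v=\int_{\Gamma_2}h\cdot v\quad\text{for all }v\in V,\tag{2.1a}$$

$$\int_D q\operatorname{div}u-\eta\int_D pq=0\quad\text{for all }q\in L^2(D).\tag{2.1b}$$

Here $\epsilon(u)$ is the symmetric gradient. By Korn's inequality and the surjectivity of $\operatorname{div}:V\to L^2(D)$, this problem is well posed for every $\eta\ge0$ and every positive $\mu\in C(\overline D)$; see [7]. Its local form is

$$\operatorname{div}(2\mu\,\epsilon(u)+pI)=0,\qquad \operatorname{div}u=\eta p.\tag{2.2}$$

We write $w=(u,p)$ and $\epsilon(w)=\epsilon(u)$. A solution on a connected set is *trivial* if $\epsilon(w)=0$. Then $u$ is a rigid motion, $p$ is constant, and $\eta p=0$, so $w$ solves (2.2) for every $\mu$. Let $\mathcal N$ be the space of tractions that produce no displacement. It is $\{0\}$ if $\eta>0$, and consists of the constant multiples of the normal if $\eta=0$.

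Let $R\subset D$ be a closed rectangular box, subdivided by finitely many hyperplanes parallel to its faces. Let $\varphi_1,\dots,\varphi_M$ be the continuous piecewise multilinear basis functions of the interior nodes, ordered lexicographically and extended by zero. For a fixed Lipschitz function $\mu_0$, set

$$\mu_y=\mu_0+\sum_{k=1}^My_k\varphi_k,\qquad \mathcal A=\{y\in\mathbb R^M:\mu_y>0\text{ on }\overline D\}.$$

An *admissible law* is a Borel probability measure $\nu$ with compact support in $\mathcal A$. If $w(y,h)=(u(y,h),p(y,h))$ solves (2.1) with $\mu=\mu_y$, the mean displacement is

$$\bar u(\nu,h)=\int u(y,h)\,d\nu(y).$$

An integrable random traction independent of $y$ gives the same formula, with $h$ its expectation.

When $d=3$ we use the following condition on $\nu$.

**(NR)** $\lambda<\infty$, and at every grid node $x\in R$ the number $\mu_y(x)/\lambda$ is transcendental for $\nu$-almost every $y$.

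Each $\mu_y(x)$ has at most countably many atoms, so a given law satisfies (NR) for all but countably many $\lambda$. For laws with a density, (NR) only restricts $\mu_0/\lambda$ at the nodes on $\partial R$. One countable exceptional set of $\lambda$ then serves all such laws.

We need strong unique continuation. For $\eta>0$ it is proved in [16]. The short proof below also covers $\eta=0$; reductions to a Dirac system go back to Weck [18].

**Lemma 2.1.** *Let $\mu>0$ be locally Lipschitz on a connected open set $E$, and let $w\in H^1_{\rm loc}\times L^2_{\rm loc}$ solve (2.2) in $E$. Suppose that, after subtracting a trivial solution, $|x-x^0|^{-k}(\nabla u,p)$ is square integrable near some $x^0\in E$ for every $k$. Then $w$ is trivial. In particular, this holds if $\epsilon(w)$ vanishes on a nonempty open set.*

**Proof.** Take $x^0=0$ and $r=|x|$. By Poincaré's inequality on dyadic balls, we may assume that $u$ also vanishes to infinite order. Regard $u$ as a 1-form, let $\mathsf D=\mathrm d+\mathrm d^*$, and put $\Phi=\mu\,\mathrm du-(1+2\eta\mu)p$. The matrix $Z=\nabla u^\top-(\operatorname{div}u)I$ is divergence free, so (2.2) gives $\mathsf D\Phi=\mathrm d\mu\wedge\mathrm du+2Z\nabla\mu$. Thus $\Phi\in H^1_{\rm loc}$ and

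$$|\mathsf Du|\le|\Phi|/\mu,\qquad |\mathsf D\Phi|\le C|\nabla\mu||\nabla u|.\tag{2.3}$$

In the variable $s=\log r$, the operator $r\mathsf D$ equals $\partial_s+\Lambda$ up to a pointwise orthogonal factor, where $\Lambda$ is symmetric on the sphere. For compactly supported $f$, integration by parts on the cylinder gives

$$\int|(\partial_s+\Lambda-\phi')f|^2\ge\int\phi''|f|^2.$$

Take $\phi=\tau(e^s-s)$ plus a linear function, with $\tau\ge1$, and write $|v|_\tau=\|e^{\tau(r-\log r)}v\|_{L^2}$. For $v$ compactly supported in the punctured unit ball we get

$$\tau^{1/2}|r^{a-1/2}v|_\tau\le|r^a\mathsf Dv|_\tau\quad(a\in\mathbb R).\tag{2.4}$$

Since $\|\nabla f\|_{L^2}=\|\mathsf Df\|_{L^2}$, it follows that

$$|\nabla v|_\tau\le|\mathsf Dv|_\tau+2\tau|v/r|_\tau\le3\tau^{1/2}|r^{-1/2}\mathsf Dv|_\tau.\tag{2.5}$$

Rescale so that the closed unit ball lies in $E$ and $\kappa=\sup|\nabla\mu|/\inf\mu$ is small there. Let $\chi$ be a cutoff equal to one for $r\le1/2$. Infinite-order vanishing lets us apply (2.5) to $\chi u$ and (2.4), with $a=0$, to $\chi\Phi$. By (2.3),

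$$|\nabla(\chi u)|_\tau\le C\kappa|\nabla(\chi u)|_\tau+C_w\tau^{1/2}e^{\tau(1/2+\log2)}.$$

Absorb the first term on the right and let $\tau\to\infty$. Then $\nabla u=0$, and hence $p=0$, for $r<1/2$. The scaling radius is locally uniform in $E$, so connectedness completes the proof. □

## 3. Local expansions of solutions

We develop expansions in the spirit of Kondrat'ev [14], using dilations to keep track of logarithmic terms. Fix $\mu_*>0$ and a ball $B$, which we normalize to be the unit ball. A pair $w\in H^1(B)^d\times L^2(B)$ *has source* $G\in L^2(B)^{d\times d}$ if

$$\operatorname{div}(\sigma(w)+G)=0,\qquad\operatorname{div}u=\eta p,\qquad\text{where }\sigma(w)=2\mu_*\epsilon(u)+pI.$$

A *polynomial solution* is a polynomial pair with source zero. We take $u$ modulo constants and identify $w$ with the field $(\nabla u,p)$. For a field $F$ and an integer $k$, define

$$\|F\|_k=\big\||x|^{(3-d)/2-k}F\big\|_{L^2(B)},\qquad X_k=\{F\in L^2(B):\|F\|_k<\infty\},$$

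$$\mathcal D_kF=2^{k-1}F(\cdot/2),\qquad S_k=\mathcal D_k-I.$$

Then $X_k=L^2(B)$ for $k\le0$, and a nonzero $F\in L^2(B)$ homogeneous of degree $j-1$ lies in $X_k$ exactly when $j\ge k$. For $k\ge0$, a *term of order $k$* is a field in $L^2(B)$ annihilated by a power of $S_k$. We use three elementary facts.

(a) We have $\|\mathcal D_kF\|_{k+1}\le2^{-1/2}\|F\|_{k+1}$, also on cones with vertex $0$. Hence $S_k$ is invertible on $X_{k+1}$, and a term of order $k$ vanishes on any cone on which its norm $\|\cdot\|_{k+1}$ is finite.

(b) A term $F$ of order $k$ lies in $X_k$, because $\mathcal D_k^iF$ is a polynomial in $i$.

(c) If $b$ is bounded on $B$ and homogeneous of integer degree $e$, then $S_{k+e}(bF)=bS_kF$.

**Lemma 3.1.** *Let $k\ge0$, and let $w\in X_k$ have source $G+G'$, where $G$ is a term of order $k$ and $G'\in X_{k+1}$. Then $w=T+w'$, where $T$ is a term of order $k$ with source $G$, and $w'\in X_{k+1}$. If $G=0$, then $T$ is a homogeneous polynomial solution and*

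$$\|T\|_{L^2}+\|w'\|_{k+1}\le C_k(\|w\|_{L^2}+\|G'\|_{k+1}).$$

**Proof.** Suppose first that $G=0$. Let $A_i=\{2^{-i-1}<|x|<2^{-i}\}$ and $[F]_i=2^{i(d/2-1)}\|F\|_{L^2(A_i)}$. Then $\|F\|_{k+1}$ is equivalent to the $\ell^2$ norm of $2^{i(k+1/2)}[F]_i$.

Let $w_i$ have source $G'1_{A_i}$, zero boundary displacement, and mean-zero pressure. It is smooth for $|x|<2^{-i-1}$. Let $P_i$ be its Taylor polynomial at $0$, of degree $k$ in the displacement and $k-1$ in the pressure. This is a polynomial solution. The energy estimate and scaled interior estimates give

$$[w_i-P_i]_l\le C[G']_i\min\{2^{(i-l)k},2^{(i-l)(k+1)}\}.$$

After inserting the weights, the kernel is $2^{-|i-l|/2}$. By Young's inequality, $\tilde w=\sum_i(w_i-P_i)$ converges in $X_{k+1}$, has source $G'$, and satisfies $\|\tilde w\|_{k+1}\le C\|G'\|_{k+1}$. Let $T$ be the corresponding Taylor polynomial of the source-free pair $w-\tilde w$. The estimate follows, and $T$ is homogeneous because $w\in X_k$.

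In general, let $S_k^qG=0$. The first case applies to $S_k^qw$ and gives $S_k^{q+1}w\in X_{k+1}$. Apply $S_k^{-q-1}$ to this pair, the inverse being the Neumann series in $X_{k+1}$. The result $w'\in X_{k+1}$ has source $G'$, and $S_k^{q+1}(w-w')=0$. □

We say that $F$ has the *expansion* $\sum_{k\ge0}F_k$ if each $F_k$ is a term of order $k$ and $F-\sum_{k<N}F_k\in X_N$ for all $N$. By repeated use of Lemma 3.1, if the source of $w$ has an expansion, then so does $w$, and the equation holds term by term. By (a), if $\epsilon(w)$ vanishes on a cone, so does the strain of every term. Also, a source-free term is a homogeneous polynomial.

Let $m$ be a finite sum of bounded homogeneous functions on $B$, of integer degrees at least two. For a polynomial solution $P$, write $2m\epsilon(P)=\sum_{k\ge3}G_k$ with $G_k$ homogeneous of degree $k-1$. Expanding any pair with this source, we obtain terms $T_k$ of order $k$ with sources $G_k$. Define

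$$\mathcal C_mP=\sum_kS_kT_k.$$

Each $S_kT_k$ is source-free, and two choices of $T_k$ differ by a homogeneous polynomial. Thus $\mathcal C_mP$ is a well-defined polynomial solution, linear in $m$ and in $P$, with no terms of order below three. It measures the logarithmic singularity that $m$ creates from $P$.

**Lemma 3.2.** *Let $P$ be a polynomial solution.*

(i) *If $\epsilon(\mathcal C_mP)=0$, then each $T_k$ can be chosen on $\mathbb R^d$ with displacement homogeneous of degree $k$ and pressure homogeneous of degree $k-1$.*

(ii) *Let $w_l=P$, and let $w_n$ have source $2m\epsilon(w_{n+1})$ for $0\le n<l$. If $\epsilon(w_0)$ vanishes on a nonempty open cone, then $\epsilon(\mathcal C_m^lP)=0$.*

**Proof.** (i) Each $S_kT_k$ is trivial and of order at least three, hence zero. Extend $T_k$ to $\mathbb R^d$ by dyadic scaling, and average its rescalings $\rho^{1-k}T_k(\rho\,\cdot)$ over $1<\rho<2$ with respect to $d\rho/\rho$.

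(ii) By descending induction, each $w_n$ has an expansion $\hat w_n$. Let $S$ act as $S_k$ on the term of order $k$. By (c), $S$ commutes with multiplication by $m$. Thus $S^i\hat w_{l-i-1}$ has source $2m\epsilon(S^i\hat w_{l-i})$, and induction gives $S^i\hat w_{l-i}=\mathcal C_m^iP$. So the polynomial $\epsilon(\mathcal C_m^lP)$ vanishes on an open cone. □

## 4. Singularities generated by a nodal basis function

Near the lowest vertex of its support, each $\varphi_k$ is a positive multiple of a translate of $\prod_i(x_i)_+$. We now study this function. Throughout the section,

$$\beta=\frac{\mu_*}{\lambda+\mu_*}\in[0,1),\qquad z=x_1+ix_2,\qquad c_k=\int_0^{\pi/2}e^{2ik\theta}\sin2\theta\,d\theta.$$

Note that $c_k=1/(1-k^2)$ for even $k$, and $c_k=0$ for odd $k\ge3$.

### 4.1. The bilinear corner

**Lemma 4.1.** *Let $d=2$ and $m=(x_1)_+(x_2)_+$. If $\epsilon(\mathcal C_mP)=0$, then $\epsilon(P)=0$.*

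**Proof.** We may take $P$ homogeneous, with displacement of degree $n+1\ge1$. Lemma 3.2(i) gives a homogeneous pair $T$ of degree $n+3$ with source $2m\epsilon(P)$. Let $g$ be a source-free pair on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $-n-3$. Denote their displacements by $u_T$ and $u_g$. The vector field

$$(\sigma(T)+2m\epsilon(P))u_g-\sigma(g)u_T$$

is homogeneous of degree $-1$ and has divergence $2m\epsilon(P):\epsilon(g)$. Testing with a radial function supported in an annulus yields

$$\int_{S^1}m\,\epsilon(P):\epsilon(g)=0.\tag{4.1}$$

By the Kolosov–Muskhelishvili formulas [17], which remain valid for $\eta=0$, the local source-free pairs are exactly

$$u_1+iu_2=(1+2\beta)\phi-z\overline{\phi'}-\overline\psi,\qquad p=4\mu_*(1-\beta)\operatorname{Re}\phi',$$

with $\phi,\psi$ holomorphic. For two such pairs,

$$\epsilon:\tilde\epsilon=8\beta^2\operatorname{Re}\phi'\operatorname{Re}\tilde\phi'+2\operatorname{Re}\big[(\bar z\phi''+\psi')\overline{(\bar z\tilde\phi''+\tilde\psi')}\big].$$

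For $P$ we have $\phi'=A_1z^n$ and $\psi'=A_2z^n$. For $g$, let $\tilde\phi'$ and $\tilde\psi'$ be arbitrary complex multiples of $z^{-n-4}$. With $\gamma=2\beta^2<2$ and $q=n(n+4)$, equation (4.1) becomes

$$nc_{n+1}A_1+c_{n+2}A_2=0,\tag{4.2a}$$

$$(\gamma-q)c_{n+2}A_1+\gamma c_2\overline{A_1}-(n+4)c_{n+3}A_2=0.\tag{4.2b}$$

If $n$ is odd, (4.2a) gives $A_1=0$, and then (4.2b) gives $A_2=0$. If $n$ is even, (4.2a) gives $A_2=0$, and (4.2b) reads

$$\frac{q-\gamma}{q+3}A_1=\frac\gamma3\overline{A_1}.$$

For $n\ge2$ we have $q\ge12$, so $(q-\gamma)/(q+3)>2/3>\gamma/3$ and $A_1=0$. For $n=0$ we obtain $\beta\operatorname{Re}A_1=0$, which means $\epsilon(P)=0$. □

### 4.2. The trilinear edge

In three dimensions we center the expansions at the edge point $x^0=(0,0,1/2)$. We assume $\eta>0$, eliminate the pressure, and write $t=x_3$ and $\mathcal L=\Delta+\beta^{-1}\nabla\operatorname{div}$. Rotations and reflections act on vector fields in the usual way.

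**Lemma 4.2.** *Let $d=3$, let $\beta\in(0,1)$ be transcendental, and let $m=(x_1)_+(x_2)_+t$. Then $\mathcal C_m$ commutes with the half-turn $\mathcal R$ about the $t$-axis. If $\mathcal RP=P$ and $\epsilon(\mathcal C_mP)=0$, then $\epsilon(P)=0$.*

**Proof.** *Step 1: Symmetry.* The map $F\mapsto\mathcal L(x_1^2F)$ is injective on polynomial vector fields, as one sees from the lowest power of $x_1$. It preserves degrees, so it is bijective. A source of the form $(\pm x_i)_+$ times a polynomial, $i=1,2$, therefore has a piecewise polynomial solution. This solution is a finite sum of fields homogeneous about $x^0$ and contributes nothing to $\mathcal C_m$. Since

$$4m=t\big(|x_1x_2|+x_1|x_2|+|x_1|x_2+x_1x_2\big),$$

we may replace $m$ by $t|x_1x_2|/4$. Hence $\mathcal C_m$ commutes with the quarter-turn about the axis and with the reflection in $\{x_2=0\}$, which we denote by $U\mapsto U^*$. We allow complex coefficients and may assume that $P$ is an eigenvector of both symmetries.

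*Step 2: Reciprocity.* Take $T_k$ from Lemma 3.2(i). A sufficiently high $t$-derivative of $T_k$ is annihilated by $\mathcal L$ in $\mathbb R^3$ and is homogeneous of negative degree, so it vanishes. Thus $T=\sum T_k$ is a finite sum of products $t^aF(x_1,x_2)$, with $F$ homogeneous of nonnegative degree. We call the degree of $F$ the *transverse degree*.

For finite sums of such products, with integer exponents of either sign, let $\operatorname{Res}$ be the angular integral of the coefficient of $t^{-1}|z|^{-2}$. It annihilates derivatives. Let $g$ be such a sum with smooth angular coefficients, and suppose $\mathcal Lg$ has no terms of transverse degree $\le-2$. Then $\operatorname{Res}(g\cdot\mathcal LT)=\operatorname{Res}(T\cdot\mathcal Lg)=0$, that is,

$$\operatorname{Res}\big(t|x_1x_2|\,\epsilon(P):\epsilon(g)\big)=0.\tag{4.3}$$

*Step 3: Separation of variables.* Put $U^\pm=U_1\pm iU_2$. The equation $\mathcal LU=0$ is equivalent to

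$$\Delta\Pi=0,\qquad\Delta U=-\nabla\Pi,\qquad\operatorname{div}U=\beta\Pi.$$

For even $j$, consider fields of angular frequency $j$,

$$(U^+,U^-,U_3,\Pi)=\big(z^{j+1}(b+\cdots),\ z^{j-1}(c+\cdots),\ z^j(a+\cdots),\ z^j(\varpi+\cdots)\big).$$

All coefficients are functions of $t$, and the dots denote positive powers of $|z|^2$. Since $\partial\bar\partial(z^e|z|^{2i})=i(e+i)z^e|z|^{2i-2}$, the first two equations determine the dots recursively as long as $e+i\ne0$. The harmonic function $\operatorname{div}U-\beta\Pi$ vanishes once its leading coefficient does, and this fixes $b$. There are three cases.

- For $j\ge2$, the polynomial solutions of frequency $j$ are parametrized by polynomials $c,a,\varpi$.
- For $j\le-2$, the recursion works through transverse degree zero. Truncating there, with Laurent polynomials $c,a,\varpi$, gives a field $g$ allowed in (4.3).
- For $j=0$, take $c=0$ and prescribe $U^-=-\frac12\varpi\bar z+\cdots$. The fields $U\pm U^*$ then give all axisymmetric polynomial solutions that are even or odd under reflection. The odd one is determined by its twist $\vartheta=(1+\beta)\varpi-a'$, and is a rotation when $\vartheta$ is constant.

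Whenever $c=0$, the recursion gives

$$U^-=-\tfrac12\varpi z^j\bar z+\cdots,\qquad U_3=az^j-\frac{a''+\varpi'}{4(j+1)}z^{j+1}\bar z+\cdots,\qquad (j+1)b=(\beta+\tfrac12)\varpi-a'.$$

Introduce the strain components

$$e_0=\partial U^++\bar\partial U^-,\quad e^+=\bar\partial U^+,\quad e^-=\partial U^-,\quad s^+=2\bar\partial U_3+\partial_tU^+,\quad s^-=2\partial U_3+\partial_tU^-.$$

In these variables,

$$\epsilon:\tilde\epsilon=\tfrac12e_0\tilde e_0+e^+\tilde e^-+e^-\tilde e^++\tfrac14(s^+\tilde s^-+s^-\tilde s^+)+\epsilon_{33}\tilde\epsilon_{33}.\tag{4.4}$$

For $c=0$, modulo transverse degrees $\ge j+2$, we have

$$\begin{gathered}e_0=(\beta\varpi-a')z^j,\qquad\epsilon_{33}=a'z^j,\qquad e^+=0,\qquad e^-=-\tfrac j2\varpi z^{j-1}\bar z,\\ s^+=\frac{\beta\varpi'-\frac32a''}{j+1}z^{j+1},\qquad s^-=2jaz^{j-1}-(\tfrac12a''+\varpi')z^j\bar z.\end{gathered}\tag{4.5}$$

For general $c$, the strain begins in transverse degree $j-2$, with the single component $e^-=(j-1)cz^{j-2}$. Reflection interchanges $z$ with $\bar z$ and the superscripts $+$ with $-$.

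*Step 4: The lowest frequency.* By Step 1, $P$ is a sum of fields $U\pm U^*$ with a fixed sign, whose even frequencies $j\ge0$ are congruent modulo four. Suppose $\epsilon(P)\ne0$, and let $j$ be the lowest frequency of a summand with nonzero strain. Counting transverse degrees shows that only this summand contributes to the two tests below. Tildes mark the coefficients of $g$.

If $j\ge2$, first take $g$ of frequency $-j$ with $\tilde c$ an arbitrary power of $t$. The part of $\epsilon(P):\epsilon(g)$ of transverse degree $-4$ is $\pm(1-j^2)c\tilde c\,\bar z^{j-2}z^{-j-2}$. Since $c_j\ne0$, (4.3) forces $c=0$.

Next, for any $j\ge0$, take $g$ of frequency $J=-j-4$ with $\tilde c=0$. By (4.4) and (4.5), the part of transverse degree $-4$ is $F_1z^{-4}\pm F_2\bar z^jz^J$, where

$$\begin{aligned}F_0&=\tfrac12(\beta\varpi-a')(\beta\tilde\varpi-\tilde a')+a'\tilde a',\\ F_1&=F_0+\frac{J\tilde a(\beta\varpi'-\frac32a'')}{2(j+1)}+\frac{ja(\beta\tilde\varpi'-\frac32\tilde a'')}{2(J+1)},\\ F_2&=F_0+\tfrac{jJ}4\varpi\tilde\varpi-\tfrac J2\tilde a(\tfrac12a''+\varpi')-\tfrac j2a(\tfrac12\tilde a''+\tilde\varpi').\end{aligned}$$

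Put $n=j+2$. The two angular integrals have ratio $c_2/c_n=(n^2-1)/3$. Thus the coefficient of $t^{-2}$ in $\frac{n^2-1}3F_1\pm F_2$ vanishes.

Write $a=\sum_{K\ge0}a_Kt^K$ and $\varpi=\sum_{K\ge0}\varpi_Kt^{K-1}$, with $\varpi_0=0$. Choosing $(\tilde a,\tilde\varpi)=(t^{-K},0)$ and $(0,t^{-K-1})$ gives $(\mathbb M_1\pm\mathbb M_2)(a_K,\varpi_K)^\top=0$, where

$$\mathbb M_1=\begin{pmatrix}3K(K-n)&\frac\beta3(n+1)(n+2-3K)\\ \frac\beta3(n-1)(n-2-3K)&\frac{\beta^2}3(n^2-1)\end{pmatrix},$$

$$\mathbb M_2=\begin{pmatrix}-K(K+n)&\beta K+(n+2)(K-1)\\-\beta K+(n-2)(K+1)&\beta^2-\frac12(n^2-4)\end{pmatrix}.$$

The determinants are polynomials in $\beta$ with rational coefficients. At $\beta=0$,

$$\det(\mathbb M_1+\mathbb M_2)=-(n^2-4)(2K^2-2nK-1),\qquad\det(\mathbb M_1-\mathbb M_2)=(n^2-4)(K^2-nK+1).$$

For $n\ge4$ neither value is zero, because $2K^2-2nK-1$ is odd and $K(n-K)\ne1$. So neither determinant vanishes at a transcendental $\beta$. Hence $a=\varpi=0$ and $U=0$, a contradiction.

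It remains to treat $n=2$. For the sign $+$, the determinant is $8\beta K(K-1-\beta)$, which vanishes only for $K=0$. The summand is then a translation. For the sign $-$, the first row gives $(K-1)(Ka_K-(1+\beta)\varpi_K)=0$. Then $\vartheta$ is constant and the summand is a rotation. Both cases contradict the choice of $j$. □

### 4.3. Finite chains of solutions

**Theorem 4.3.** *Let $m=\prod_{i=1}^d(x_i)_+$. If $d=3$, assume that $\lambda<\infty$ and that $\mu_*/\lambda$ is transcendental. Let $w_l$ be a polynomial solution, and let $w_n$ have source $2m\epsilon(w_{n+1})$ in $B$ for $0\le n<l$. If $\epsilon(w_0)=0$ outside the positive orthant, then $\epsilon(w_l)=0$.*

**Proof.** For $d=2$, combine Lemmas 3.2(ii) and 4.1. For $d=3$, apply Lemma 3.2(ii) in a small ball about $x^0$. Lemma 4.2 then gives $\epsilon(w_l+\mathcal Rw_l)=0$. By symmetry, each of the half-turns about the three coordinate axes reverses the sign of $\epsilon(w_l)$. The product of two of them is the third, so $\epsilon(w_l)=0$. □

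**Remark 4.4.** The analogue of Lemma 4.1 for the diffusion equation is false, since $\operatorname{div}(m\nabla(x_1x_2))=\frac12\Delta(m^2)$. The lemma also fails at the excluded value $\lambda=0$. There, with $\mu_*=1$, the field $P=(-x_1x_2^2,x_1^2x_2)$ is a solution, and the homogeneous field $\frac12m^2(x_2,-x_1)$ has source $2m\epsilon(P)$.

## 5. Identification of the joint law

The moments of a family of solutions with respect to one nodal parameter form an infinite chain. At each order of vanishing only finitely many of its members contribute, so Theorem 4.3 applies.

**Theorem 5.1.** *Let $\mu_b$ be Lipschitz on $B$, and let $m$ and $\mu_*=\mu_b(0)>0$ be as in Theorem 4.3. Let $\nu$ be a compactly supported probability measure on $\mathbb R$. Let $s\mapsto W_s\in H^1(B)^d\times L^2(B)$ be $\nu$-integrable, with $W_s$ solving (2.2) for $\mu=\mu_b+sm$. Suppose that $\int\epsilon(W_s)\,d\nu=0$ outside the positive orthant. Then for almost every $s$ there is a trivial solution $Z_s$ such that $W_s-Z_s\in X_k$ for all $k$.*

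**Proof.** The moment $w_n=\int s^nW_s\,d\nu$ has source

$$2m\epsilon(w_{n+1})+2(\mu_b-\mu_*)\epsilon(w_n).\tag{5.1}$$

Subtracting trivial solutions from the $w_n$ changes neither these equations nor the strains. We claim that, for every $N\ge0$, after such subtractions,

$$w_n\in X_{N-dn}\quad\text{for all }n\ge0.\tag{5.2}$$

This is clear for $N=0$. Assume it for $N$. For $dn>N$, set $T_n=0$; then $w_n-T_n\in X_{N+1-dn}=L^2(B)$. For the remaining $n$, in descending order, apply Lemma 3.1 with $k=N-dn$ and $G=2m\epsilon(T_{n+1})$. The rest of (5.1) lies in $X_{k+1}$, because $m=O(|x|^d)$ and $\mu_b-\mu_*=O(|x|)$. We obtain terms $T_n$ of order $N-dn$, with sources $2m\epsilon(T_{n+1})$, such that $w_n-T_n\in X_{N+1-dn}$.

By (a), $\epsilon(T_0)=0$ outside the orthant. If some $T_n$ had nonzero strain, the last such term would be source-free and hence polynomial. This contradicts Theorem 4.3. So all $T_n$ are trivial, and (5.2) holds for $N+1$. In particular, $\epsilon(w_n)\in X_k$ for all $n$ and $k$.

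We now pass from the moments to the individual solutions. Suppose that for almost every $s$ there is a trivial $Z_s$ with

$$\|W_s-Z_s\|_{L^2}+\|W_s-Z_s\|_k\le C_k\|W_s\|_{L^2}.\tag{5.3}$$

This holds for $k=0$. The source $2(\mu_b+sm-\mu_*)\epsilon(W_s)$ then lies in $X_{k+1}$. Lemma 3.1 gives $W_s-Z_s=P_s+W_s'$, where $P_s$ is a homogeneous polynomial solution of order $k$ and $\|P_s\|_{L^2}+\|W'_s\|_{k+1}\le C\|W_s\|_{L^2}$. The field $\epsilon(P_s)=\lim_i\mathcal D_k^i\epsilon(W_s)$ is measurable in $s$, and

$$\int s^n\epsilon(P_s)\,d\nu=\epsilon(w_n)-\int s^n\epsilon(W'_s)\,d\nu\in X_{k+1}.$$

By homogeneity the left side vanishes for every $n$. Since $\nu$ has compact support, the Weierstrass theorem gives $\epsilon(P_s)=0$ almost everywhere. Adding $P_s$ to $Z_s$ proves (5.3) for $k+1$. For $k\ge2$ a trivial term of order $k$ is zero, so $Z_s$ no longer changes. □

**Theorem 5.2.** *Let $\nu$ be admissible, satisfying (NR) if $d=3$, and let $\mathcal O\subset D\setminus R$ be nonempty and open. Let $y\mapsto W_y\in H^1(D)^d\times L^2(D)$ be $\nu$-integrable, with $W_y$ solving (2.2) for $\mu=\mu_y$. If $\int\epsilon(W_y)\,d\nu=0$ in $\mathcal O$, then $W_y$ is trivial in $D$ for $\nu$-almost every $y$.*

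**Proof.** Put $D_k=D\setminus\bigcup_{l>k}\operatorname{supp}\varphi_l$, so that $D_0=D\setminus R$ and $D_M=D$. Each $D_k$ is connected. Indeed, $D\setminus R$ is connected, and increasing the first coordinate of a node gives a later node. Hence a point of $D_k\cap R$ stays in $D_k$ when moved in the direction $-e_1$ until it leaves $R$.

Let $x^k$ be the vertex of $\operatorname{supp}\varphi_k$ with the smallest coordinates. Every later node exceeds the $k$-th node in some coordinate, so $x^k\in D_k$. In a small ball $B\subset D_k$ about $x^k$ we have $\varphi_k=\alpha_km(\cdot-x^k)$ with $\alpha_k>0$. The part of $B$ outside the corresponding closed orthant lies in $D_{k-1}$.

On the probability space $(\mathbb R^M,\nu)$, let $W^k=\mathbb E[W\mid y_1,\dots,y_k]$. In $D_k$ the modulus depends only on $y_1,\dots,y_k$. Testing with a countable dense set of functions shows that $W^k$ solves (2.2) there almost surely. We prove by induction that $\epsilon(W^k)=0$ in $D_k$ almost surely. For $k=0$ this follows from Lemma 2.1.

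Assume the statement for $k-1$. For almost every $(y_1,\dots,y_{k-1})$, the integral of $W^k$ against the conditional law of $y_k$ is $W^{k-1}$, whose strain vanishes in $D_{k-1}$. Apply Theorem 5.1 in $B$ with $s=\alpha_ky_k$ and $\mu_b=\mu_0+\sum_{l<k}y_l\varphi_l$. Here $\mu_b(x^k)=\mu_y(x^k)$, so (NR) supplies the hypothesis needed for $d=3$. Almost surely, $W^k$ is trivial to infinite order at $x^k$, and Lemma 2.1 makes it trivial in $D_k$. The case $k=M$ is the assertion. □

We can now prove the main result.

**Theorem 5.3.** *Let $\nu,\nu'$ be admissible laws, both satisfying (NR) if $d=3$. Let $h,h'\in L^2(\Gamma_2)^d$ with $h\notin\mathcal N$.*

(i) *If $\epsilon(\bar u(\nu,h))=\epsilon(\bar u(\nu',h'))$ on a nonempty open set $\mathcal O\subset D\setminus R$, then $\nu=\nu'$ and $h-h'\in\mathcal N$.*

(ii) *If $\bar u(\nu,h)=\bar u(\nu',h)$ on a nonempty relatively open set $\Sigma\subset\Gamma_2$, then $\nu=\nu'$.*

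**Proof.** (i) Let $\rho,\rho'$ be the densities of $\nu,\nu'$ with respect to $\nu^*=(\nu+\nu')/2$. The family

$$W_y=w\big(y,\rho(y)h-\rho'(y)h'\big)$$

satisfies the hypotheses of Theorem 5.2 for $\nu^*$. It is therefore trivial almost everywhere, and its displacement vanishes because it is clamped on $\Gamma_1$. Thus $\rho(y)h-\rho'(y)h'\in\mathcal N$ almost everywhere. Integrating gives $h-h'\in\mathcal N$. Hence $(\rho-\rho')h\in\mathcal N$, and so $\rho=\rho'$.

(ii) The difference of the two mean pairs solves (2.2) with $\mu=\mu_0$ in $D\setminus R$, and has zero displacement and traction on $\Sigma$. Extend it by zero into a small ball centered on $\Sigma$, and extend $\mu_0$ as a positive Lipschitz function. The extension still solves (2.2). By Lemma 2.1 its strain vanishes in $D\setminus R$, and (i) applies. □

**Remark 5.4.** For $d=2$ the grid need not be known, since any two subdivisions of $R$ have a common refinement.

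## 6. A convex formulation and its stability

In this section $d=2$. Fix $\lambda_0>0$, a nonempty open set $\mathcal O\subset D\setminus R$, and a traction $h$ that is not a constant multiple of the normal. Write $\bar u_\lambda(\nu)$ for the mean displacement, $\|\cdot\|$ for the norm of $L^2(\mathcal O)$, and $d_W$ for the 1-Wasserstein distance.

The operator in (2.1) is affine in $(y,\eta)$ and invertible on $\mathcal A\times[0,\infty)$. The solution therefore extends holomorphically to a complex neighborhood of this set.

Let $\mathcal Y\subset\mathcal A$ be compact, and let $\mathcal P(\mathcal Y)$ be the set of probability measures on it. Given data $z^\delta$, consider the convex problem

$$\min_{\nu\in\mathcal P(\mathcal Y)}\|\bar u_\lambda(\nu)-z^\delta\|^2.\tag{6.1}$$

**Theorem 6.1.** *There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that*

$$d_W(\nu,\nu')\le\omega\big(\|\bar u_\lambda(\nu)-\bar u_\lambda(\nu')\|\big)$$

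*for all $\nu,\nu'\in\mathcal P(\mathcal Y)$ and all $\lambda\in[\lambda_0,\infty]$. Problem (6.1) has a solution. If $\nu^\dagger\in\mathcal P(\mathcal Y)$ and $\|z^\delta-\bar u_\lambda(\nu^\dagger)\|\le\delta$, then every solution $\nu^\delta$ satisfies $d_W(\nu^\delta,\nu^\dagger)\le\omega(2\delta)$.*

**Proof.** The mean displacement is continuous in $(\nu,\eta)$ on the compact metric space $\mathcal P(\mathcal Y)\times[0,1/\lambda_0]$. This gives existence. If no such $\omega$ existed, compactness would produce two distinct laws with the same data for some $\eta\in[0,1/\lambda_0]$, contrary to Theorem 5.3. Finally, minimality gives $\|\bar u_\lambda(\nu^\delta)-\bar u_\lambda(\nu^\dagger)\|\le2\delta$. □

In a stochastic Galerkin discretization such as that of [12], the nodal vector is $y=L\xi$. Here $\xi$ is a vector of chaos polynomials and the matrix $L$ is unknown. More generally, let $\xi$ be any bounded random vector with a fixed law. Let $\mathcal K$ be a compact box of matrices, each of which maps the support of this law into $\mathcal A$. Denote the law of $L\xi$ by $\nu_L$, and the mean and covariance function of $\mu_{L\xi}$ by $\bar\mu_L$ and $\operatorname{Cov}_L$.

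**Theorem 6.2.** *There are $C,\alpha>0$ such that, for all $L,L'\in\mathcal K$ and $\lambda\in[\lambda_0,\infty]$,*

$$\|\bar\mu_L-\bar\mu_{L'}\|_{L^\infty(D)}+\|\operatorname{Cov}_L-\operatorname{Cov}_{L'}\|_{L^\infty(D\times D)}\le C\|\bar u_\lambda(\nu_L)-\bar u_\lambda(\nu_{L'})\|^\alpha.$$

**Proof.** We pass from uniqueness to stability as in Cârstea [11]. The functions

$$f=\|\bar u_\lambda(\nu_L)-\bar u_\lambda(\nu_{L'})\|^2,\qquad g=|\mathbb E[L\xi]-\mathbb E[L'\xi]|^2+|\operatorname{Cov}(L\xi)-\operatorname{Cov}(L'\xi)|^2$$

are real analytic in $(L,L',\eta)$ near $\mathcal K\times\mathcal K\times[0,1/\lambda_0]$. By Theorem 5.3, $g$ vanishes wherever $f$ does on this box. For two such analytic functions on a compact box, the Łojasiewicz inequality [4, Theorem 6.4] gives $c,r>0$ with $|f|\ge c|g|^r$. The left side of the claimed estimate is at most a constant times $g^{1/2}$. □

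**Remark 6.3.** If $\mathcal Y$ contains a segment, the modulus $\omega$ in Theorem 6.1 is at best logarithmic. The uniform law on the segment and its $n$-point Gauss rule are at distance at least $c/n$. By analyticity, their mean displacements differ by $O(q^n)$ for some $q<1$.

## 7. Concluding remarks

For bilinear finite element shear moduli supported inside a plane body, one mean displacement determines the full law of the modulus. The same holds for trilinear moduli under (NR). The corners of the basis functions make this possible: each one allows us to condition the average on one more nodal value.

Several questions remain open. In three dimensions, transcendence is used only to avoid the zeros of the determinants in Lemma 4.2. We do not know whether identifiability actually fails at those values or at $\lambda=\infty$. Our argument does not cover volume forces or grids that reach the boundary of the body. Finally, the constants in Section 6 are not effective, and their dependence on the mesh would have to be understood before (6.1) is used with measured data.
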